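# Learning to prune decision trees bottom-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic pruning simplifies a decision tree in one bottom-up pass, using a test with two tunable constants. Balcan and Sharma bounded the pseudo-dimension of tuning these constants by $O(\log t)$ for trees of size $t$, and asked for lower bounds. We show that their bound is optimal if every test is evaluated on the unpruned tree, and that it fails for the bottom-up algorithm, where each test sees the effect of earlier ones. For that algorithm we determine the sample complexity up to constant factors. With at most $n$ training examples per dataset, $\Theta(\epsilon^{-2}(\min\{\log^2 t,\log n\}+\log\frac1\delta))$ datasets are necessary and sufficient. If only the multiplier of the penalty is tuned and datasets are large, the complexity term becomes $\Theta(\log^2t/\log\log t)$. The lower bounds apply to every learner, and hold even for trees grown by the Gini criterion. We also show that every bottom-up rule with $p$ parameters and polynomial tests of bounded degree has pseudo-dimension $O(p\log^2t)$.

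## 1 Introduction

Most decision tree learners grow a large tree and then prune it. Pessimistic methods [Qui87, Man97, KM98] do the pruning in a single pass. In the bottom-up version, each subtree is replaced by a leaf unless the training errors it saves exceed a penalty that grows with its size. The penalty involves two constants $c_1,c_2$, and good values depend on the domain. How many datasets from a domain does it take to learn them?

Balcan and Sharma [BS24] studied this question within data-driven algorithm design. For trees of size $t$, they bound the pseudo-dimension by $O(\log t)$, both for cost-complexity pruning and for the pessimistic test of [Man97] (their Theorems 4.1 and 4.2). They leave lower bounds and richer pruning families as open directions.

Their argument for pessimistic pruning attaches one curve in the parameter plane to each node. This is correct when all tests are evaluated on the unpruned tree. In a bottom-up pass, however, the test at a node depends on what has been pruned below it. Cutting a branch lowers the penalty of its ancestors and may rescue one of them, so a larger penalty can produce a larger tree. We show that this interaction changes the sample complexity, and we determine by how much.

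### 1.1 Our contributions

For each family below we give matching bounds $\Theta(\epsilon^{-2}(\mathrm{Pdim}+\log\frac1\delta))$ on the number of datasets needed to minimize validation error.

| Pruning family | Pseudo-dimension |
|---|---|
| Cost-complexity, or pessimistic tests on the unpruned tree | $\Theta(\log t)$, upper bound from [BS24] |
| Bottom-up pessimistic, $c_1$ tuned, large $n$ | $\Theta(\log^2t/\log\log t)$ |
| Bottom-up pessimistic, $c_1$ and $c_2$ tuned | $\Theta(\min\{\log^2t,\log n\})$ |

- We bound the pseudo-dimension of every bottom-up rule with polynomial tests (Theorem 3.1).
- We prove a matching lower bound for pessimistic pruning, for all large $t\le n$ (Theorem 4.1). We construct trees on which the pruning pass reads $\Omega(\log^2t)$ bits of its own parameters.
- We show that fixing $c_2$ saves exactly a factor of order $\log\log t$ (Theorem 5.1). With one parameter, two tests on a common path cannot both be close to a tie at many parameter values, unless the subtrees hanging off the path are themselves complex.
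- We extend the pseudo-dimension bounds to training error and to the interpretability objective of [BS24], and we show that the hard trees arise from greedy top-down learning (Section 6).

### 1.2 Related work

*Pruning.* Cost-complexity pruning produces at most $t$ nested trees as its parameter varies [BFOS84]. Nesting persists for subadditive penalties on the size of the whole tree [Sco05], and the parametric maximum-weight subtree problem has linearly many breakpoints [CE06]. These algorithms optimize a global objective. The algorithms of [Man97, KM98] make local decisions, and we show that they can produce $t^{\Theta(\log t)}$ different prunings of one tree.

*Data-driven algorithm design.* The framework is due to Gupta and Roughgarden [GR17]; see [Bal20] for a survey. Lower bounds are known for clustering [BNVW17], for abstract piecewise polynomial objectives [LNN26, NN26], and for gradient descent and cutting planes [Sha26]. We know of no earlier lower bound for tuning a pruning algorithm.

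*Techniques.* Reading digits of a real parameter, and counting sign patterns layer by layer, are standard for neural networks [BMM98, BHLM19]. Our layers are given by the rank of a tree [EH89]. Our recursion uses a constant number of copies to gain a polynomial factor, as in the $n^{\Theta(\log n)}$ bounds for parametric shortest paths [Gus80, Car83, MS01]. The one-parameter upper bound uses a lemma of Goemans from fractional optimization [Rad98].

## 2 Preliminaries and definitions

Logarithms are to base 2. An *instance* $(T,D,V)$ consists of a binary decision tree $T$ with at most $t$ leaves over $a\ge2$ features, a training set $D$ of at most $n$ examples that reaches every leaf, and a validation set $V$. We take $t\le n$. As in [BS24], the examples within an instance need not be i.i.d.

Each node $v$ is labeled by the most common class among the $n_v$ training examples that reach it. Let $E_v$ count the errors of this label on those examples. The *gain* of a node with children $v',v''$ is $g_v=E_v-E_{v'}-E_{v''}\ge0$. The gain of a subtree is the sum over its internal nodes. It equals the number of training errors that the subtree saves over a single leaf.

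The pessimistic test, as stated in [BS24], prunes a subtree of size $t_h$ and error rate $e_h$ on $n_h$ examples if a leaf would have error rate at most $e_h+c_1\sqrt{(t_h\log a+c_2)/n_h}$. For a subtree at $v$ with $\ell$ leaves and gain $G$, this reads
$$G\le\sqrt{n_v}\,z(\ell),\qquad z(\ell)=x\sqrt{\ell+\kappa},\tag{1}$$
where $x=c_1\sqrt{\log a}$ and $\kappa=c_2/\log a$. Measuring size by internal nodes or by all nodes only rescales $x$ and replaces $\kappa$ by an affine function of it that is at least $-1$. Our proofs cover these conventions too.

> **Algorithm 1: Bottom-up pessimistic pruning**
>
> 1. Every leaf outputs $(1,0)$. Visit the internal nodes, children before parents.
> 2. At $v$, let $(\ell,G)$ be the sum of the outputs of its children, plus $(0,g_v)$.
> 3. If (1) holds, *prune* $v$ to a leaf and output $(1,0)$. Otherwise *keep* $v$ and output $(\ell,G)$.

The loss is the error rate of the pruned tree on $V$. We use validation error because $c_1=0$ always minimizes training error. Our upper bounds on the pseudo-dimension hold for any loss that is determined by the instance and the pruned tree.

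The *sample complexity* is the least $N$ for which some learner, given $N$ instances from any distribution, finds parameters with expected loss within $\epsilon$ of the optimum with probability $1-\delta$. Throughout, $\epsilon,\delta<1/64$.

### 2.1 Learning theory background and standard results

The pseudo-dimension $\mathrm{Pdim}$ is the largest number of instances that can be given thresholds so that every above/below pattern of losses is attained by some parameter value.

**Theorem 2.1.** *(a) [LLS01] For losses in $[0,1]$, empirical risk minimization (ERM) needs only $O(\epsilon^{-2}(\mathrm{Pdim}+\log\frac1\delta))$ samples. (b) [AB99, Theorem 5.2] Agnostic learning of a binary class of VC dimension $d\ge1$ needs $\Omega(\epsilon^{-2}(d+\log\frac1\delta))$ samples.*

**Lemma 2.2** ([Bal20]). *If on every instance the loss is a piecewise constant function of one real parameter with at most $M$ pieces, then $\mathrm{Pdim}=O(\log M)$.*

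**Lemma 2.3** ([War68, GJ95]). *Any $M\ge p$ polynomials of degree at most $\Delta$ on $\mathbb R^p$ attain at most $(8e\Delta M/p)^p$ sign patterns.*

**Lemma 2.4** (Goemans; see [Rad98]). *Let $c\in\mathbb R_{\ge0}^p$, and let $y_1,\dots,y_q\in\{-1,0,1\}^p$ satisfy $0<y_{i+1}\cdot c\le\frac12\,y_i\cdot c$ for all $i<q$. Then $q=O(p\log p)$.*

## 3 Learning general bottom-up rules

A *bottom-up rule of degree $\Delta$* visits the nodes as in Algorithm 1. It decides whether to prune $v$ from the sign of a polynomial of degree at most $\Delta$ in its parameters. The polynomial may depend arbitrarily on the instance, on $v$, and on the current subtree at $v$. For example, the penalty could be a learned combination of size, depth and the number of features used.

**Theorem 3.1.** *A bottom-up rule of degree $\Delta$ with $p$ parameters has pseudo-dimension $O(p\log t\log(\Delta t))$. Pessimistic pruning has pseudo-dimension $O(\min\{\log^2t,\log n\})$.*

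*Proof.* Give leaves rank 0. An internal node has the larger of its children's ranks if these differ, and their common rank plus one otherwise. A node of rank $i$ has at least $2^i$ leaves below it, so ranks are at most $\log t$. Each node has at most one child of its own rank.

Take $N\ge p$ instances, and fix the decisions at all their nodes of rank less than $i$. For a node $v$ of rank $i$, the descendants of rank $i$ form a path. The current subtree at $v$ is determined by the highest pruned node on this path, if there is one, which leaves at most $t$ possibilities.

All decisions at rank $i$ are therefore determined by the signs of at most $Nt^2$ fixed polynomials. Applying Lemma 2.3 once per rank, the number of joint outcomes is at most
$$(8e\Delta Nt^2/p)^{p\log t}.\tag{2}$$
If the instances are shattered, then $N/p\le\log t\cdot\log(8e\Delta t^2N/p)$. This gives $N/p=O(\log t\log(\Delta t))$.

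For pessimistic pruning, put $X=x^2$ and $Y=x^2\kappa$. Test (1) becomes $G^2\le n_v(X\ell+Y)$, so $p=2$ and $\Delta=1$. Moreover, $G,n_v,\ell$ are integers in $[0,n]$. Hence $O(n^3)$ lines account for all tests on all instances. They divide the plane into $O(n^6)$ faces, so the class contains only $O(n^6)$ distinct loss functions. ∎

## 4 Learning both parameters of pessimistic pruning

**Theorem 4.1.** *Let $t\le n$ exceed an absolute constant. Tuning $(c_1,c_2)$ in Algorithm 1 has pseudo-dimension $\Theta(\min\{\log^2t,\log n\})$ and sample complexity*
$$\Theta\Big(\frac1{\epsilon^2}\Big(\min\{\log^2t,\log n\}+\log\frac1\delta\Big)\Big).$$
*ERM attains this bound. The lower bound holds with two classes and one validation example per instance.*

We encode $k$ digits in the parameters and read them one at a time. Suppose a subtree has a fixed number of leaves, and its gain is an affine function of the number formed by the first $j-1$ digits. If the penalty at the node above has the same slope, those digits cancel, and the test compares digit $j$ with a threshold. A path of such tests reads the whole digit.

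There are two obstacles. First, the digit is recorded in the size of the output and must be moved into its gain. Second, all tests on the path need the same slope, although both $n_v$ and $\ell$ increase along it. We overcome the first by adding a digit to its complement, and the second by moving $c_1$ and $c_2$ in opposite directions.

### 4.1 Designs

Let $m=2^b$ exceed a sufficiently large absolute constant, and let $1\le k\le m$. Let $r=1$ in this section; Section 5 reuses the construction with $r=b$. Set
$$S=m^{20},\qquad P=m^6,\qquad\sigma_j=m^{(6r+8)j},\qquad\theta_j=\frac{m^{-2j}}{S\sigma_k}.$$
For $d\in\{0,\dots,m-1\}^k$, write $u_j=\sum_{i\le j}d_i\theta_i$ and $u=u_k$. Summing geometric series gives
$$0\le u-u_j\le\theta_j/m,\qquad u^2\le\theta_k/m,\qquad m^2\beta\theta_j\le1\ \text{ for }j\ge1,\ 0\le\beta\le\sigma_k.\tag{3}$$
We associate with $d$ the parameters $x=\sqrt{1-u}$ and $\kappa=u(P+m^2)/(1-u)$. Their penalty is
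$$z_d(\ell)=\sqrt{\ell+u\,(P+m^2-\ell)}.\tag{4}$$
Except in Lemma 4.5, we use only the following consequence:
$$|z_d(\ell)^2-\ell|\le m\qquad\text{for }2\le\ell\le2S.\tag{5}$$

We first work with real numbers in place of counts. Consider a binary tree with a real gain $g_v\ge0$ at each internal node and a real *mass* $\mu\ge0$ at each leaf. The mass $\mu_v$ of a node is the sum over the leaves below it, and its *weight* is $\sqrt{\mu_v}$. Run Algorithm 1 with $\mu_v$ in place of $n_v$, and call $G-\sqrt{\mu_v}\,z_d(\ell)$ the *slack* of a test.

The tree is a *design* if, for every $d$, every test has $\ell\le2S$ and slack of absolute value at least $\theta_k$. The weight and output of a design are those of its root. The output is a function of $d$.

*Pads.* A pad with $p$ leaves, $2\le p\le2S$, is a caterpillar of mass zero with gain 1 at its lowest internal node and gain 0 elsewhere. It is a design with output $(p,1)$.

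*Sums.* Take two or three designs whose weights add up to at most $\omega$, and whose outputs have at most $\bar\ell\le2S$ leaves in total. Join the first two under a node of gain $g$. Join the third, if any, under a further node of gain 0. Suppose that
$$g\ge1+\omega\sqrt{\bar\ell+m}.\tag{6}$$
By (5), the new nodes have slack at least 1. So the result is a design of weight at most $\omega$, and its output is the sum of the outputs plus $(0,g)$.

**Lemma 4.2** (Chains). *Let $H$ be a design with output $(\ell,G)$. Let $J\in\{1,m^5\}$ satisfy $\ell+mJ\le2S$, and let $\gamma\ge m^3$. Choose increments $\gamma_0,\dots,\gamma_{m-1}\in[\gamma/4,2\gamma]$ and weights $w_0\ge\dots\ge w_{m-1}\ge\mathrm{weight}(H)$ with $w_0\sqrt{J+2m}\le\gamma/8$. Put*
$$s_e=G+\gamma_e+\dots+\gamma_{m-1}-w_e\,z_d\big(\ell+(m-e)J\big).$$
*Suppose that for every $d$ there is $f=f(d)\in\{0,\dots,m-1\}$ with $s_f\le-\theta_k$ and $s_e\ge\theta_k$ for all $e>f$. Then adding $mJ$ leaves to $H$ gives a design of weight $w_0$ with output $(1+Jf,\ \gamma_0+\dots+\gamma_{f-1})$.*

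*Proof.* Let $v_m$ be the root of $H$, and $w_m$ its weight. For $e=m-1,\dots,0$, create a node $v_e$ whose children are $v_{e+1}$ and a side tree of mass $w_e^2-w_{e+1}^2$.

If $J=1$, the side tree is a leaf and $v_e$ has gain $\gamma_e$. Otherwise $v_e$ has gain 0, and the side tree joins a pad with $J-1$ leaves to a leaf carrying the mass, under a node of gain $\gamma_e-1$. That node has slack at least $\gamma/4-\gamma/8$. In both cases, the step from $v_{e+1}$ to $v_e$ adds $(J,\gamma_e)$.

Until one of these nodes is pruned, the slack at $v_e$ is $s_e$. So $v_f$ is the first to be pruned. The node $h\ge1$ steps above it sees $1+hJ$ leaves and gain at least $h\gamma/4$. Its penalty is at most $w_0\sqrt{1+hJ+m}\le h\gamma/8$, so it is kept with slack at least 1. ∎

We call the result a *chain* with spacing $J$. When $J=1$, we call it a *counter for $f$ at scale $\gamma$*. A counter has weight at most $\gamma$ and output $(1+f,\Gamma(f))$, where $\Gamma(0)=0$ and the increments of $\Gamma$ lie in $[\gamma/4,2\gamma]$.

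### 4.2 Storing digits

**Lemma 4.3** (Complementing and copying). *Take a counter for $f$ at scale $\gamma$. Let $m^3\gamma\le\gamma'\le m^6\gamma$, let $J\in\{1,m^5\}$, and let $\varphi:\{0,\dots,m-1\}\to[0,1]$ have $\varphi(0)=0$. Adding at most $2S$ leaves gives a chain at scale $\gamma'$, of weight at most $4\gamma'/m^3$, with output*
$$\big(1+J\bar f,\ \gamma'\bar f+\varphi(\bar f)\big),\qquad\bar f=m-1-f.$$
*If $\gamma'=m^6\gamma$, the same holds with $f$ in place of $\bar f$, using at most $4S$ new leaves.*

*Proof.* Let $R=\sqrt S=m^{10}$ and $\omega=2\gamma'/m^3\ge2\gamma$. Sum the counter with a pad of $S-1$ leaves, using $g=\omega R-1$. Condition (6) holds, and the output is $(S+f,\ \omega R+\Gamma(f))$.

Set $\varphi(m)=0$. We apply Lemma 4.2 at scale $\gamma'$ with
$$\gamma_e=\gamma'+\varphi(e+1)-\varphi(e),\qquad Rw_e=\omega R+\gamma_e+\dots+\gamma_{m-1}+\Gamma(m-1-e)+\gamma/8.$$
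The weights decrease with $e$ and lie in $[\omega,2\omega]$. Also $2\omega\sqrt{J+2m}\le8\gamma'/\sqrt m\le\gamma'/8$.

Every size $\ell$ in the definition of $s_e$ lies in $[S,S+m+m^6]$. By (5), $|z_d(\ell)-R|\le2m^{-4}$. As $w_e\le4m^3\gamma$, it follows that $s_e$ is within $8\gamma/m\le\gamma/16$ of
$$\Gamma(f)-\Gamma(m-1-e)-\gamma/8.$$
Hence $s_e\ge\gamma/16$ for $e>\bar f$, and $s_{\bar f}\le-\gamma/16$. This proves the first claim.

For the second claim, apply the first twice. The first application uses scale $m^3\gamma$, $J=1$ and $\varphi=0$. ∎

Define $t_0=1$ and $t_j=(2r+1)t_{j-1}+(10r+6)S$. Since $t_j+8S\le(2r+1)(t_{j-1}+8S)$, we have
$$t_j\le9(2r+1)^jS.\tag{7}$$
Let $\ell_j=1+j(m+1)\le2m^2$. We build two kinds of designs in alternation.

- A *$j$-register of slope $\beta\in[0,\sigma_k]$* has at most $t_j$ leaves, weight at most $\sigma_j$, and output $(\ell_j,\ C_j+\beta u_j)$ for a constant $C_j\in[0,\sigma_j]$. A leaf of mass zero is a 0-register of every slope.
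- A *$j$-reader* is a counter for $d_j$, at a scale in $[m^3\sigma_{j-1},m^{6r}\sigma_{j-1}]$, with at most $r(t_{j-1}+5S)$ leaves.

**Lemma 4.4.** *A $j$-reader and a $(j-1)$-register of slope $\beta$ yield a $j$-register of slope $\beta$.*

*Proof.* Let the reader have scale $\gamma$, and put $\gamma'=m^6\gamma$ and $\varphi(e)=\beta\theta_je$. By (3), $\varphi$ takes values in $[0,1]$. Applied to two copies of the reader, Lemma 4.3 gives designs with outputs
$$\big(1+d_j,\ \gamma'd_j+\varphi(d_j)\big)\qquad\text{and}\qquad\big(m-d_j,\ \gamma'(m-1-d_j)\big).$$
Sum these with the register, using $g=\gamma'$. The weights add up to at most $9\gamma'/m^3\le\sigma_j$, and (6) holds.

The output is $(\ell_j,\ C_{j-1}+m\gamma'+\beta u_j)$, where $C_{j-1}+m\gamma'\le\sigma_j$. The number of leaves is at most $t_{j-1}+2r(t_{j-1}+5S)+6S=t_j$. ∎

### 4.3 Reading a digit

**Lemma 4.5.** *For the penalties (4) and $r=1$, if $(j-1)$-registers of all slopes exist, then a $j$-reader exists.*

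*Proof.* Let $\gamma=m^3\sigma_{j-1}$ and $\beta=\gamma/(2m^2)$. For $0\le e\le m$, define
$$W_e=\frac{2\beta(P-e)}{m^2+e},\qquad w_e=\frac{W_e}{\sqrt{P-e}},\qquad A_e=W_e+\beta\theta_j\big(e-\tfrac12\big).$$
The $w_e$ decrease with $e$. Up to factors $1+O(1/m)$, we have $W_e=m^2\gamma$, $w_e=\gamma/m$, and
$$W_e-W_{e+1}=\frac{2\beta(P+m^2)}{(m^2+e)(m^2+e+1)}=\gamma.$$

Sum a register of slope $\beta$ with a pad of $P-m-\ell_{j-1}$ leaves, using $g=A_m-C_{j-1}-1$. Here $g\ge m^5\sigma_{j-1}/2$ and the weight is at most $\sigma_{j-1}$, so (6) holds. The output is $(P-m,\ A_m+\beta u_{j-1})$.

We apply Lemma 4.2 with $J=1$, weights $w_e$ and increments $\gamma_e=A_e-A_{e+1}$. The estimates above give its conditions on weights and increments. It remains to compute the slacks.

Node $v_e$ sees $P-e$ leaves. By (4) and the choice of $W_e$,
$$w_ez_d(P-e)=\sqrt{W_e^2+2\beta W_eu}=W_e+\beta u-\zeta_e,\qquad0\le\zeta_e\le\frac{\beta^2u^2}{2W_e}\le\beta u^2.$$
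Thus the penalty has the same slope $\beta$ at every node of the chain, and
$$s_e=A_e+\beta u_{j-1}-w_ez_d(P-e)=\beta\theta_j\big(e-\tfrac12-d_j\big)-\beta(u-u_j)+\zeta_e.$$
By (3), each of the last two terms has absolute value at most $\beta\theta_j/m$. So $s_e\ge\beta\theta_j/4$ for $e>d_j$, and $s_{d_j}\le-\beta\theta_j/4$. Since $\beta\ge4$, we obtain a counter for $d_j$. It has at most $t_{j-1}+P$ leaves. ∎

### 4.4 From designs to datasets

**Lemma 4.6.** *Take a design and $K\ge4$. Suppose that its number of leaves, its total mass, its total gain, $1/\theta_k$ and $\sqrt{2S+m}$ are all at most $K$. Then there is a training set with two classes and $K^{O(1)}$ examples on which Algorithm 1 makes the same decisions as on the design, for every $d$. The majority labels along any one path from the root can be prescribed arbitrarily.*

*Proof.* Fix an integer $\Lambda\ge K^8$ with $\Lambda=K^{O(1)}$, and let $\hat g_v=\lfloor\Lambda g_v\rfloor+1$. We choose the *bias* $B_v$, the number of positive minus negative examples at $v$, from the root down.

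The root has bias $1$ or $-1$. If $B_v$ has sign $s$, give one child the bias $B_v+s\hat g_v$ and the other $-s\hat g_v$. Since $E_v=(n_v-|B_v|)/2$, the gain of $v$ is then exactly $\hat g_v$. The children have nonzero biases of opposite signs, and we may choose which child gets which. This lets us prescribe the labels on a path. All biases have absolute value at most $3\Lambda K$.

Give a leaf of mass $\mu$ and bias $B$ exactly $\lceil\Lambda^2\mu/2\rceil$ examples of each class, and $|B|$ more of its majority class. Route the examples to their leaves by thresholds on one real feature. Then $0\le n_v-\Lambda^2\mu_v\le5\Lambda K^2$, and so $|\sqrt{n_v}-\Lambda\sqrt{\mu_v}|\le3K\sqrt\Lambda$.

Suppose the decisions below $v$ agree with those of the design. Then the actual slack at $v$ differs from $\Lambda$ times the slack in the design by at most $K+3K^2\sqrt\Lambda<\Lambda/K\le\Lambda\theta_k$. So the decision at $v$ agrees too, and we conclude by induction. ∎

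**Lemma 4.7.** *Suppose the constructions above yield $j$-readers for all $j\le k$. Then for $t\ge9(2r+1)^kS$ and $n\ge m^{Crk}$, with $C$ an absolute constant, the pseudo-dimension is at least $kb$ and the sample complexity is $\Omega(\epsilon^{-2}(kb+\log\frac1\delta))$.*

*Proof.* Every scale is at most $\sigma_k$, so every gain that we assign is at most $S\sigma_k$. Together with (7), this allows $K=m^{O(rk)}$ in Lemma 4.6.

For $j\le k$ and $h\le b$, apply Lemma 4.6 to the $j$-reader. Label each node $v_e$ of its top chain by the $h$-th bit of $e$. Take one validation point that is routed along $v_0,v_1,\dots,v_m$. After pruning, this point stops at $v_{d_j}$, so its predicted label is the $h$-th bit of $d_j$.

As $d$ varies, these $kb$ predictions take all $2^{kb}$ values. If all validation labels are 0, the instances are therefore shattered. If both validation labels are allowed, tuning on these instances is exactly agnostic learning of all binary functions on $kb$ points. Theorem 2.1(b) completes the proof. ∎

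*Proof of Theorem 4.1.* The upper bounds follow from Theorems 3.1 and 2.1(a).

By induction on $j$, Lemmas 4.5 and 4.4 give readers and registers for all $j\le k$. Choose $b=k=\lfloor c\min\{\log t,\sqrt{\log n}\}\rfloor$ for a small absolute constant $c>0$. Then $9\cdot3^k2^{20b}\le t$ and $2^{Cbk}\le n$. Lemma 4.7 applies with $kb=\Omega(\min\{\log^2t,\log n\})$. ∎

## 5 Learning the multiplier alone

A natural simplification is to fix $c_2$ and tune only $c_1$. This helps, but only slightly.

**Theorem 5.1.** *Fix $c_2\ge0$, and let $t$ be sufficiently large in terms of $c_2$. If $\log n\ge\log^3t$, then tuning $c_1$ in Algorithm 1 has pseudo-dimension $\Theta(\log^2t/\log\log t)$ and sample complexity*
$$\Theta\Big(\frac1{\epsilon^2}\Big(\frac{\log^2t}{\log\log t}+\log\frac1\delta\Big)\Big).$$
*The upper bounds hold for every $n$.*

### 5.1 Reading one bit at a time

We keep the notation of Section 4, now with $r=b$ and $m\ge|\kappa|+1$. In place of (4) we use
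$$z_d(\ell)=(1+u)\sqrt{\ell+\kappa}.\tag{8}$$
This satisfies (5), so Lemmas 4.2–4.4, 4.6 and 4.7 remain valid.

Tests on a path can no longer share a slope when they see the same input. Instead, we use the size of the input to select one test and give that test the correct slope. This extends a partly read digit by one bit, and consumes one register.

**Lemma 5.2.** *For the penalties (8) and $r=b$, if $(j-1)$-registers of all slopes exist, then a $j$-reader exists.*

*Proof.* Let $f_h=\lfloor d_j/2^{b-h}\rfloor$, so that $f_0=0$ and $f_b=d_j$. For $h=1,\dots,b$ we build a counter for $f_h$ at scale $\gamma=m^{6h-3}\sigma_{j-1}$.

Write $f=f_{h-1}<m/2$ and $J=m^5$. We start from a design with output $(1+Jf,\gamma f)$ and weight at most $4\gamma/m^3$. For $h=1$ this is a leaf of mass zero. For $h>1$ it comes from the previous counter by Lemma 4.3.

Put $\beta=m^2\gamma$, and define
$$\lambda_e=P-e+\frac{J(e-1)}2+\kappa,\qquad w_e=\frac\beta{\sqrt{\lambda_e}},\qquad A_e=\beta-\frac{\gamma(e-1)}2+\beta\theta_j\big(e2^{b-h}-\tfrac12\big).$$
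For $0\le e<m$, the $\lambda_e$ increase and lie in $[P/2,2P]$. So the $w_e$ decrease and lie in $[\gamma/(2m),2\gamma/m]$. By (3), the increments $\gamma_e=A_e-A_{e+1}$ lie in $[\gamma/4,\gamma/2]$.

Sum the starting design, a register of slope $\beta$, and a pad with $P-m-1-\ell_{j-1}$ leaves, using $g=A_m-C_{j-1}-1\ge\beta/2$. The weights add up to at most $5\gamma/m^3$, so (6) holds. The output is
$$(P-m+Jf,\ A_m+\gamma f+\beta u_{j-1}).$$

We apply Lemma 4.2 with spacing 1. Put $y=f-(e-1)/2$. Node $v_e$ sees $\ell=P-e+Jf$ leaves, and $\ell+\kappa=\lambda_e+Jy$. Hence
$$s_e=\beta\Big[\theta_j\big(e2^{b-h}-\tfrac12-d_j\big)-(u-u_j)\Big]+\gamma y-\beta(1+u)\Big(\sqrt{1+Jy/\lambda_e}-1\Big).$$

Suppose $y\ne0$, so that $\frac12\le|y|\le\frac m2$. By (3), the first term has absolute value at most 1. Since $|Jy/\lambda_e|\le1$, the last term has absolute value at least $\beta J|y|/(3\lambda_e)\ge m\gamma|y|/6$. It dominates the other two, so $s_e$ has the sign of $-y$ and $|s_e|\ge1$. Thus $s_e\ge1$ for $e>2f+1$, and $s_{2f}\le-1$.

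At $e=2f+1$ we have $y=0$, and only the first term remains. It is at most $-\beta\theta_j/2$ if $d_j\ge(2f+1)2^{b-h}$, that is, if $f_h=2f+1$. Otherwise $f_h=2f$, and it is at least $\beta\theta_j/4$.

Lemma 4.2 therefore gives a counter for $f_h$. Each of the $b$ rounds adds at most $t_{j-1}+5S$ leaves. ∎

### 5.2 Counting the pieces

Fix an instance and $\kappa$. Let $\Pi(v)$ be the number of maximal intervals of $x\ge0$ on which all decisions in the subtree of $v$ are constant. Every test has the form $x\ge\rho$, so we use intervals that are closed on the left. Leaves have $\Pi=1$. For a node with children $v',v''$,
$$\Pi(v)\le2\big(\Pi(v')+\Pi(v'')\big),\tag{9}$$
because the test at $v$ changes at most once while its inputs are constant. The next lemma shows that a whole path also costs only a factor of 2, if its side subtrees have few pieces.

**Lemma 5.3.** *Let $v_0,\dots,v_h$ be a path in which $v_i$ has children $v_{i-1}$ and $y_i$. Let $M=\max_i\Pi(y_i)$. For $t$ large in terms of $\kappa$,*
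$$\Pi(v_h)\le2\Pi(v_0)+t^{10}M.$$

*Proof.* Cut the half-line at the breakpoints of all the $y_i$. This gives at most $tM$ intervals, on each of which the side outputs are constant. Within one such interval, suppose $v_j$, with $1\le j<i$, is the last node pruned on the path before $v_i$. Then the test at $v_i$ compares $x$ with a number that depends only on $(j,i)$. Cut at these numbers too, and call the resulting intervals *blocks*. There are at most $t^3M$ blocks.

Now cut at the breakpoints of $v_0$, to get at most $\Pi(v_0)+t^3M$ *cells*. In a cell, $v_0$ has a fixed output $(\ell,G)$. The only tests that can still vary are those made at some $v_i$ when none of $v_1,\dots,v_{i-1}$ has been pruned. They have the form
$$x\ge\rho_i=\frac{G+a_i}{W_i},\qquad W_i=\sqrt{n_{v_i}(\ell+l_i+\kappa)},$$
where $a_i$ and $l_1<l_2<\cdots$ depend only on the block. A cell that contains $\rho_i$ for $q$ indices $i$ splits into at most $1+q\le2+\binom q2$ pieces.

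It remains to count the pairs. Fix a block, a value of $\ell$, and indices $i<i'$. Consider the cells of this block, with this $\ell$, that contain both $\rho_i$ and $\rho_{i'}$. The ratio $\nu=W_i/W_{i'}$ satisfies $\nu^2\le1-1/(t+\kappa)$. So $\rho_i$ and $\rho_{i'}$, viewed as affine functions of $G$, cross at one point $(G^*,x^*)$. A cell with value $G$ contains the segment between
$$x^*+\nu\,\frac{G-G^*}{W_i}\qquad\text{and}\qquad x^*+\frac{G-G^*}{W_i}.$$

The cells are disjoint, so at most one has $G=G^*$. List those with $G>G^*$ in decreasing order of $G$. By disjointness again, $G-G^*$ shrinks by a factor of at least $1/\nu$ at each step. It therefore at least halves every $\lceil2(t+\kappa)\rceil$ steps.

Each $G$ is a sum of distinct node gains. So each $G-G^*$ is a $\{-1,0,1\}$-combination of at most $t$ fixed nonnegative numbers, namely the gains and $|G^*|$. By Lemma 2.4, the list has length $O((t+\kappa)\,t\log t)$. The case $G<G^*$ is symmetric. For large $t$, there are thus at most $t^3$ such cells.

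Summing over blocks, values of $\ell$ and pairs $i<i'$ gives $\Pi(v_h)\le2\Pi(v_0)+2t^3M+t^9M$. ∎

*Proof of Theorem 5.1.* For the lower bound, take $b=\lfloor\frac1{50}\log t\rfloor$ and $k=\lfloor\frac1{50}\log t/\log\log t\rfloor$. For large $t$, we have $9(2b+1)^k2^{20b}\le t$ and $Cb^2k\le\log^3t$. Lemmas 5.2 and 4.4 give the readers, and Lemma 4.7 applies.

For the upper bound, put $A=t^{10}$ and consider a node $v$ with $\Pi(v)\ge A$. Walk from $v$ to a leaf, always moving to a child with the largest $\Pi$. Call a side child *big* if its $\Pi$ is at least $\Pi(v)/A^2$. Suppose there are $q$ big side children.

Put $Z=\Pi(v)/A\ge1$, and follow the quantity $\Pi+Z$ back up the path. By (9), a step with a big side child multiplies it by at most 4. By Lemma 5.3, each of the at most $q+1$ runs of other steps multiplies it by at most 2. Hence
$$\Pi(v)\le2\cdot8^q(1+Z)\le4\cdot8^q\,\Pi(v)/A,$$
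which gives $q\ge\log t$.

So $v$ has at least $\log t$ disjoint subtrees with $\Pi\ge\Pi(v)/A^2$. Iterating, if the root has $\Pi\ge A^{2s}$ for an integer $s$, then the tree has at least $(\log t)^s$ leaves. This forces $s\le\log t/\log\log t$. The root therefore has $\log\Pi=O(\log^2t/\log\log t)$, and Lemma 2.2 and Theorem 2.1(a) complete the proof. ∎

**Corollary 5.4.** *When $n$ is unrestricted, the largest number of distinct prunings that Algorithm 1 produces from one tree and training set is $t^{\Theta(\log t)}$. With $c_2$ fixed, it is $t^{\Theta(\log t/\log\log t)}$.*

*Proof.* A $k$-register of slope 1 has $m^k$ distinct outputs, and hence $m^k$ distinct prunings. Lemma 4.6 preserves them. The upper bounds are (2) with $N=2$ and the bound on $\Pi$ above. ∎

## 6 Extensions to other losses, trees and pruning families

**Proposition 6.1.** *The pseudo-dimension bounds of Theorems 4.1 and 5.1 also hold for training error, and for training error plus $\eta\,|\mathrm{leaves}|$ with any $\eta\ge0$.*

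*Proof.* In Lemma 4.4, take $\beta=0$ and let $\varphi(e)$ be the $h$-th bit of $e$. The output is $(\ell_j,\ C_j+\varphi(d_j))$. After Lemma 4.6, the pruned tree has a fixed number of leaves, and its gain is within $K<\Lambda/2$ of $\Lambda(C_j+\varphi(d_j))$. A threshold on either loss therefore recovers the bit. ∎

So far the unpruned tree has been part of the instance. It can also be the tree that a standard learner grows.

**Proposition 6.2.** *With three classes and $a\ge t$ binary features, the lower bounds of Theorems 4.1 and 5.1 hold for instances in which $T$ is grown on $D$ by the top-down learner of [BS24, Algorithm 1]. The learner uses the Gini criterion and one common size budget.*

*Proof.* First give all the readers the same number of leaves. To do so, replace a leaf of mass at least 1 by a caterpillar with zero gains and all its mass in a lowest leaf. Every new node is pruned with slack at most $-1$. Next, add mass $K^{-7}$ to every leaf. This changes each slack by at most $K^{-2}$, so Lemma 4.6 still applies after doubling $K$.

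We describe an ideal population with these masses. Node $v$ has class frequencies $(\frac{1-\phi_v}2,\frac{1-\phi_v}2,\phi_v)$. The root has $\phi=1/5$. The values at the children $v',v''$ of $v$ have mass-weighted mean $\phi_v$ and difference
$$\phi_{v'}-\phi_{v''}=\tau\sqrt{\frac{|T_v|}{\mu_{v'}\mu_{v''}}},$$
where $\tau=K^{-10}$ and $|T_v|$ counts the leaves below $v$. All the $\phi_v$ lie in $[0,1/4]$.

Each internal node $v$ has a feature $X_v$. Within $v$, it indicates the child $v'$. In every other leaf, it is independent of the class and has mean $\mu_{v'}/\mu_v$. Unused features are constant.

Splitting a node $p$ into parts of masses $\mu',\mu''$ with third-class frequencies $\phi',\phi''$ lowers the weighted Gini impurity by $\frac32\mu'\mu''(\phi'-\phi'')^2/\mu_p$. For the split by $X_v$, this equals $\frac32\tau^2|T_v|/\mu_p$ if $v$ is $p$ or a descendant of $p$, and it equals 0 otherwise. So at each internal node $p$ of $T$, the split by $X_p$ beats every other split of $p$, and every split of a leaf of $T$, by at least $K^{-22}$. The learner therefore grows exactly $T$.

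Now apply Lemma 4.6 with $\Lambda=K^{25}$. In each leaf $l$, relabel $\lfloor\Lambda^2\mu_l\phi_l/2\rfloor$ examples of each of the two classes as class 3. This class is never a majority, so the counts $n_v$, the gains and the node labels are unchanged. Assign the features by rounding within each leaf and class.

All class counts of all candidate splits are within $O(\Lambda K^2)$ of $\Lambda^2$ times their ideal values. Weighted Gini impurity is $O(1)$-Lipschitz in the counts, so the gap $\Lambda^2K^{-22}$ exceeds the resulting error. ∎

Finally, the bounds of [BS24] are optimal for the families in which tests do not interact.

**Proposition 6.3.** *Minimum cost-complexity pruning, and pessimistic pruning with all tests evaluated on the unpruned tree, have sample complexity $\Omega(\epsilon^{-2}(\log t+\log\frac1\delta))$.*

*Proof.* Let $m=\Theta(t^{1/6})$ be a power of two. Take a caterpillar with internal nodes $v_0,\dots,v_{m-1}$, rooted at $v_0$, and give $v_e$ the integer gain $i=m-e$. Assign biases as in Lemma 4.6, with $v_e$ labeled by a chosen bit of $e$. Give a leaf of bias $B$ exactly $|B|$ examples, and add $m^5$ balanced examples to one lowest leaf. Every $v_e$ is then reached by $m^5(1+O(m^{-2}))$ examples.

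Cost-complexity pruning with penalty $(i+\frac12)/m^5$ per leaf cuts the tree at $v_e$. The non-adaptive pessimistic test prunes $v_e$ when
$$x\ge\frac{i(i+1)}{2\sqrt{n_{v_e}(i+1+\kappa)}}.$$
Apart from the nearly constant $n_{v_e}$, these thresholds grow with $i$ by factors of at least $1+1/m$. So for each $e$, one parameter value cuts all $\log m$ of these instances at $v_e$. We conclude as in Lemma 4.7. ∎

## 7 Conclusion

We have determined the sample complexity of tuning bottom-up pessimistic pruning, with one or with both parameters free. The dependence of each test on earlier tests raises the complexity from $\log t$ to $\log^2t$. No bottom-up rule with a bounded number of parameters and tests of bounded degree is harder to tune.

Our hardest instances have $t^{\Theta(\log t)}$ training examples, and Theorem 3.1 shows that this is necessary. For datasets of polynomial size, the $O(\log t)$ bound is valid for the bottom-up algorithm as well.

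The lower bounds on sample complexity use validation examples that are not drawn from the training distribution. It remains open whether they hold for the size-penalized training objective, for which we have settled only the pseudo-dimension. The exact dependence on $n$ in the one-parameter case is also open.
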